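# A few Newton-type steps recognize proximity to optimal points in analytic constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Newton's method may converge to a constrained minimizer without ever passing the approximate KKT test. We give a stopping test that removes this defect for all convergent algorithms at once. For analytic data and every sufficiently small tolerance, it accepts a whole neighborhood of any local minimizer, with no constraint qualification. As the tolerance tends to zero, limits of accepted points satisfy KKT under the local error bound condition and, for analytic equality constraints, under Abadie's condition. For polynomials of degree $D$ in $n$ variables, the test takes $O(n\log D)$ regularized Gauss–Newton steps in exact arithmetic. We also prove two hardness results. Passing the usual test is CLS-hard even when the minimizer is known. With inequality constraints, checking any necessary optimality condition that implies KKT under cone-continuity is as hard as P-matrix linear complementarity.

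**Keywords** Constrained optimization · Stopping criteria · Sequential optimality conditions · Error bounds · Computational complexity

**Mathematics Subject Classification** 90C30 · 90C46 · 90C60

## 1 Introduction

We are concerned with the problem

$$\text{Minimize}\quad f(x)\quad\text{subject to}\quad h_i(x)=0,\ i\in\mathcal E,\qquad h_i(x)\le 0,\ i\in\mathcal I, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are of class $C^2$, and $\mathcal E,\mathcal I$ partition $\{1,\dots,m\}$. We write $\Omega$ for the feasible set, $\nabla h=[\nabla h_1,\dots,\nabla h_m]$, and $\|\cdot\|$ for the Euclidean norm. For $z\in\mathbb R^m$, the vector $z_+$ has components $z_i$ for $i\in\mathcal E$ and $\max\{z_i,0\}$ for $i\in\mathcal I$. Infeasibility is measured by $v(x)=\|h(x)_+\|$. Given $x^*\in\Omega$, let

$$K(x)=\{\nabla h(x)\lambda:\ \lambda_i\ge0 \text{ and } \lambda_ih_i(x^*)=0\text{ for all } i\in\mathcal I\}.$$

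The Karush–Kuhn–Tucker (KKT) conditions hold at $x^*$ if $-\nabla f(x^*)\in K(x^*)$.

The usual stopping test asks for approximate feasibility, approximate complementarity and

$$\|\nabla f(x)+\nabla h(x)\lambda\|\le\varepsilon. \tag{2}$$

Limits of such points as $\varepsilon\to0$ are called Approximate KKT (AKKT) points. Every local minimizer is one [1]. Thus *some* points near a minimizer pass the test, but an algorithm need not visit them. Continuing [7], Andreani, Martínez and Santos [6] studied the problem

$$\text{Minimize}\quad x_1\quad\text{subject to}\quad x_1^2+x_2^2=0. \tag{3}$$

They proved that the Newton–Lagrange iterates can converge to the solution while the left side of (2) stays away from zero, whatever the multipliers. They asked whether a modification of the method would cure this, and which other methods are affected.

One may instead leave the algorithm alone and change the test. Two properties are then desirable:

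1. *Recognition.* For every local minimizer and every sufficiently small tolerance, the test accepts a whole neighborhood of the minimizer. It then stops every sequence that converges there.
2. *Reliability.* Under a weak constraint qualification, limits of accepted points, as the tolerance tends to zero, satisfy KKT.

Test (2) lacks the first property. It is reliable under the cone-continuity property (CCP), that is, $\limsup_{x\to x^*}K(x)\subset K(x^*)$, and under no weaker condition on the constraints [5]. Dividing the left side of (2) by $1+\|\lambda\|$ gives recognition, by the Fritz John theorem. However, every feasible point that violates the Mangasarian–Fromovitz condition is then accepted, so that repeating an equality constraint makes the test useless. The sharper results in [2,3] concern the sequences generated by Augmented Lagrangian methods. The proximity measures in [14,15] are designed for minimizers that have multipliers.

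The question is therefore whether a cheap test can have both properties. We consider the *local error bound condition* at $x^*\in\Omega$: there is $\kappa>0$ such that

$$\operatorname{dist}(x,\Omega)\le\kappa\, v(x)\quad\text{for all $x$ near $x^*$.} \tag{4}$$

It holds for affine constraints, and it follows from the Mangasarian–Fromovitz, constant rank, CPLD, CRSC and quasinormality conditions [4,19].

In Sect. 2 we give a test that recognizes every local minimizer of every analytic problem and is reliable under (4). For polynomial data, its number of steps depends only on the dimension and the degree. We know of no earlier test with these properties.

In Sect. 3 we show that, for analytic equality constraints, the test is reliable under Abadie's condition, which is strictly weaker than CCP. We also show that passing (2) is CLS-hard for the quartic analogues of (3), whose solution is known in advance.

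In Sect. 4 we show that, with inequality constraints, replacing (4) by CCP makes the task as hard as the P-matrix linear complementarity problem.

The ingredients of the test are classical. An optimality step followed by restoration comes from Inexact Restoration [18]. The restoration step is the Levenberg–Marquardt step of Yamashita and Fukushima [20]. The two kinds of certificate returned resemble those of two-phase methods [11]. Playing quadratic convergence against an algebraic separation bound is an idea used by Tiwari [21] to compare sums of square roots.

## 2 A stopping test

The test tries to reach a nearby, almost exactly feasible point with a lower objective value. It accepts $x$ when it meets a verifiable obstruction.

**Test $T(x,\varepsilon,N)$.** Let $x\in\mathbb R^n$, $\varepsilon\in(0,1)$ and an integer $N\ge1$ be given.

**Step 0.** If $v(x)>\varepsilon^5$, reject.

**Step 1.** Let $d$ minimize

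$$Q(d)=\nabla f(x)^Td+\frac{\|d\|^2}{2\varepsilon}+\frac{\|(h(x)+\nabla h(x)^Td)_+\|^2}{2\varepsilon^5}.$$

If $Q(d)\ge-\varepsilon^3$, accept. Otherwise set $y^0=x+d$.

**Step 2.** For $j=0,\dots,N-1$, put $v_j=v(y^j)$. If $v_j=0$, reject. Otherwise let $s^j$ minimize

$$P_j(s)=\|(h(y^j)+\nabla h(y^j)^Ts)_+\|^2+v_j^2\|s\|^2.$$

If $P_j(s^j)>v_j^4/\varepsilon$, accept. Otherwise set $y^{j+1}=y^j+s^j$.

**Step 3.** Reject.

Only first derivatives are used. There are at most $N+1$ subproblems, each with a strongly convex $C^1$ objective. They are linear systems if $\mathcal I=\emptyset$, and convex quadratic programs in general.

Fix $x^*\in\Omega$. Let $L\ge1$ be such that, for $y$ and $y+s$ in the closed ball of radius 2 around $x^*$, we have $\|\nabla f(y)\|\le L$ and $\|\nabla h(y)\|\le L$, and the first-order Taylor remainders of $f$ and $h$ are at most $L\|s\|^2$. Since $z\mapsto\|z_+\|$ is 1-Lipschitz,

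$$\big|\,v(y+s)-\|(h(y)+\nabla h(y)^Ts)_+\|\,\big|\le L\|s\|^2. \tag{5}$$

**Lemma 1** *If $\|x-x^*\|\le1$ and $\sqrt\varepsilon\le1/(12L^4)$, every point $y^j$ generated by the test satisfies*

$$\|y^j-x\|\le3L\varepsilon,\qquad v(y^j)\le\varepsilon^{2^{j-1}},\qquad f(y^j)\le f(x)-\varepsilon^3/2.$$

*Proof* Let $\zeta=\|(h(x)+\nabla h(x)^Td)_+\|$. Since $Q(d)<0$,

$$\frac{\|d\|^2}{2\varepsilon}+\frac{\zeta^2}{2\varepsilon^5}\le L\|d\|.$$

Hence $\|d\|\le2L\varepsilon$ and $\zeta\le2L\varepsilon^3$. By (5),

$$v_0\le\zeta+L\|d\|^2\le6L^3\varepsilon^2. \tag{6}$$

Put $\omega_j=2Lv(y^j)/\varepsilon$, so that $\omega_0\le12L^4\varepsilon\le\sqrt\varepsilon\le1/2$.

We prove by induction that $\omega_{j+1}\le\omega_j^2$, which implies $v_{j+1}\le v_j/2$. If $y^{j+1}$ is generated, then $P_j(s^j)\le v_j^4/\varepsilon$. So $\|s^j\|\le v_j/\sqrt\varepsilon$, and the linearized infeasibility is at most $v_j^2/\sqrt\varepsilon$. By the induction hypothesis,

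$$\|y^{j+1}-y^0\|\le2v_0/\sqrt\varepsilon\le L\varepsilon. \tag{7}$$

Thus $\|y^{j+1}-x\|\le3L\varepsilon\le1$, and (5) gives

$$v_{j+1}\le v_j^2/\sqrt\varepsilon+Lv_j^2/\varepsilon\le2Lv_j^2/\varepsilon.$$

This completes the induction. As $v_j\le\omega_j\le\omega_0^{2^j}$, the first two assertions follow.

Finally, by (6), (7) and $Q(d)<-\varepsilon^3$,

$$\begin{aligned}
f(y^j)-f(x)&\le\nabla f(x)^Td+L\|d\|^2+\frac{2L}{\sqrt\varepsilon}\big(\zeta+L\|d\|^2\big)\\
&\le-\varepsilon^3-\Big(\frac1{2\varepsilon}-L-\frac{2L^2}{\sqrt\varepsilon}\Big)\|d\|^2+\Big(\frac{2L\zeta}{\sqrt\varepsilon}-\frac{\zeta^2}{2\varepsilon^5}\Big).
\end{aligned}$$

In the last line, the first parenthesis is nonnegative. The maximum of the second over $\zeta$ is $2L^2\varepsilon^4\le\varepsilon^3/2$. □

**Lemma 2** *Suppose that (4) holds and that $x^*$ is not a KKT point. Then there are $c,r>0$ with the following property. For every $\bar x\in\Omega$ with $\|\bar x-x^*\|\le r$ and every $\delta\in(0,r]$, some $z\in\Omega$ satisfies $\|z-\bar x\|=\delta$ and $f(z)\le f(\bar x)-c\delta$.*

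*Proof* Otherwise, take a counterexample $(\bar x^k,\delta_k)$ for $c=r=1/k$. Let $z^k$ minimize $f_k(z)=f(z)+\|z-\bar x^k\|/k$ over the points of $\Omega$ with $\|z-\bar x^k\|\le\delta_k$. Since $f_k(z^k)\le f(\bar x^k)$, we must have $\|z^k-\bar x^k\|<\delta_k$. So $z^k$ is a local minimizer of $f_k$ on $\Omega$, and $z^k\to x^*$.

By exact penalization [12, Proposition 2.4.3] and (4), for large $k$ the point $z^k$ is an unconstrained local minimizer of $f_k+(L+1)\kappa v$. Its optimality condition gives $\lambda^k$ such that

$$\|\lambda^k\|\le(L+1)\kappa,\qquad\|\nabla f(z^k)+\nabla h(z^k)\lambda^k\|\le1/k,$$

with $\lambda_i^k\ge0$ and $\lambda_i^kh_i(z^k)=0$ for $i\in\mathcal I$. A limit point of $\{\lambda^k\}$ is a KKT multiplier at $x^*$, a contradiction. □

We need the Łojasiewicz inequality [10, Theorem 6.4]. If $g_1,g_2$ are continuous subanalytic functions on a closed ball, and $g_1$ vanishes wherever $g_2$ does, then $|g_1|^\theta\le C|g_2|$ on the ball for some $C>0$ and $\theta\ge1$. If both graphs are described by sign conditions on polynomials of degree at most $D$, where $D\ge2$, one may take $\theta=(8D)^{2(n+7)}$ [8, Theorem 1].

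**Theorem 1** *Let $x^*$ be a local minimizer of (1), and let $f$ and $h$ be analytic near $x^*$. There are $N_0$ and $\varepsilon_0>0$ such that $T(x,\varepsilon,N)$ accepts whenever*

$$N\ge N_0,\qquad\varepsilon\le\varepsilon_0,\qquad\|x-x^*\|\le\varepsilon^5/L.$$

*If $f$ and $h$ are polynomials of degree at most $D$, where $D\ge2$, one may take*

$$N_0=3+\lceil2(n+7)\log_2(8D)\rceil, \tag{8}$$

*whatever the coefficients and the number of constraints.*

*Proof* Let $B$ be a closed ball centered at $x^*$, inside the region of analyticity, such that $f\ge f(x^*)$ on $\Omega\cap B$. Put $g=\max\{f(x^*)-f,0\}$. The Łojasiewicz inequality for $g$ and $\|h_+\|_\infty$ gives $g^\theta\le Cv$ on $B$. Let $N_0=3+\lceil\log_2\theta\rceil$, which is (8) in the polynomial case.

Let $\varepsilon$ be small and $\|x-x^*\|\le\varepsilon^5/L$. Then $v(x)\le\varepsilon^5$, so Step 0 does not reject. Also, $f(x)\le f(x^*)+\varepsilon^5$.

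Suppose that the test rejects later, and let $y$ be the last point generated. Either $v(y)=0$ or $y=y^N$. By Lemma 1, $y\in B$ and

$$v(y)\le\varepsilon^{2^{N-1}}\le\varepsilon^{4\theta},\qquad g(y)\ge\varepsilon^3/2-\varepsilon^5\ge\varepsilon^3/4.$$

Hence $(\varepsilon^3/4)^\theta\le C\varepsilon^{4\theta}$, which is false for all small $\varepsilon$. □

**Theorem 2** *Suppose that (4) holds at $x^*\in\Omega$ and that $x^*$ is not a KKT point. There are a neighborhood $V$ of $x^*$ and $\varepsilon_0>0$ such that $T(x,\varepsilon,N)$ rejects for all $x\in V$, all $\varepsilon\le\varepsilon_0$ and all $N$.*

*Consequently, if $T(x^k,\varepsilon_k,N_k)$ accepts for every $k$ and $\varepsilon_k\to0$, then every limit point of $\{x^k\}$ is feasible, and it satisfies KKT if (4) holds there.*

*Proof* Let $x$ be near $x^*$ and let $\varepsilon$ be small. We may assume that $v(x)\le\varepsilon^5$. By (4), there is $\bar x\in\Omega$ with $\|\bar x-x\|\le\kappa\varepsilon^5$. Take $z$ from Lemma 2 with $\delta=\varepsilon^2$, and put $d'=z-x$. Then $\|d'\|\le2\varepsilon^2$, so

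$$\nabla f(x)^Td'\le-c\varepsilon^2+L\kappa\varepsilon^5+4L\varepsilon^4,\qquad\|(h(x)+\nabla h(x)^Td')_+\|\le4L\varepsilon^4.$$

Therefore $Q(d')\le-c\varepsilon^2+O(\varepsilon^3)<-\varepsilon^3$, uniformly in $x$, and Step 1 does not accept.

By Lemma 1, every $y^j$ lies in the region where (4) holds. Let $y^j+s$ be a feasible point nearest to $y^j$. Then $\|s\|\le\kappa v_j$ and, by (5),

$$P_j(s)\le(L^2\kappa^4+\kappa^2)v_j^4\le v_j^4/\varepsilon.$$

So Step 2 does not accept either. The last assertion of the theorem follows, since Step 0 makes limit points feasible. □

For polynomial data, a single run of the test suffices.

**Theorem 3** *There is an absolute integer constant $a$ with the following property. Let $f$ and $h$ be polynomials with rational coefficients, and let $x^*$ be a rational feasible point. Let $\sigma\ge2$ be the length of this input, with exponents written in unary. Put $\varepsilon=2^{-2^{\sigma^a}}$ and take $N_0$ from (8). Then $T(x^*,\varepsilon,N_0)$ accepts if $x^*$ is a local minimizer, and rejects if (4) holds and $x^*$ is not a KKT point. Besides its subproblems, which number at most $N_0+1$, the computation uses polynomially many exact arithmetic operations and comparisons.*

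*Proof* Regard $\varepsilon$ as a variable in $(0,1)$. Introduce variables for $d$, $y^j$, $s^j$ and the positive parts. Describe the solution of each subproblem by the vanishing of its gradient, and note that $v$ is needed only through $v^2$. The statement "$T(x^*,\varepsilon,N_0)$ accepts" then becomes an existential formula over the reals, of length polynomial in $\sigma$.

By quantifier elimination [9, Theorem 14.16], this formula is equivalent to a Boolean combination of sign conditions on integer polynomials in $\varepsilon$ whose coefficients have $2^{\sigma^{O(1)}}$ bits. By Cauchy's root bound, for a suitable $a$ their signs are constant on $(0,2^{-2^{\sigma^a}}]$. So the outcome at the right endpoint is the outcome for all sufficiently small $\varepsilon$, which is given by Theorems 1 and 2. The endpoint is computed by $\sigma^a$ squarings. □

**Remark 1** Acceptance always comes with a certificate. At Step 1, let $\lambda=(h(x)+\nabla h(x)^Td)_+/\varepsilon^5$. The optimality condition is $\nabla f(x)+\nabla h(x)\lambda=-d/\varepsilon$, and it gives

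$$Q(d)=\lambda^Th(x)-\tfrac\varepsilon2\|\nabla f(x)+\nabla h(x)\lambda\|^2-\tfrac{\varepsilon^5}2\|\lambda\|^2.$$

Since $Q(d)\ge-\varepsilon^3$ and $v(x)\le\varepsilon^5$, we obtain the usual unscaled conditions

$$\|\nabla f(x)+\nabla h(x)\lambda\|\le2\varepsilon,\qquad\sum_{i\in\mathcal I}\lambda_i\max\{-h_i(x),0\}\le2\varepsilon^3.$$

At Step 2, let $\mu=(h(y^j)+\nabla h(y^j)^Ts^j)_+$. Then $\nabla h(y^j)\mu=-v_j^2s^j$ and $P_j(s^j)=\mu^Th(y^j)\le\|\mu\|v_j$. Hence

$$\mu^Th(y^j)>0,\qquad\frac{\|\nabla h(y^j)\mu\|}{\|\mu\|}\le\frac{v_j^2}{\sqrt{P_j(s^j)}}<\sqrt\varepsilon.$$

Thus a violated combination of the constraints has an almost null gradient at a point near $x$.

**Remark 2** Under the hypotheses of Theorem 1, with $N\ge N_0$ and $\varepsilon\le\varepsilon_0$, the test stops every sequence converging to $x^*$. It does so after $O(\log(1/\varepsilon))$ iterations if the convergence is R-linear, as it is for the Newton sequences of [6, Theorem 1].

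The threshold $\varepsilon_0$ depends on the problem and the minimizer, but it need not be known. It suffices to test the $k$th iterate with tolerance $\varepsilon/2^{j_k}$, where $j_k$ takes each nonnegative integer value infinitely often.

**Remark 3** The exponent 5 has not been optimized, and the numbers in Theorem 3 may have exponentially many digits. Where (4) fails, limits of accepted points need not be AKKT. This happens in the minimization of $x_1$ subject to $x_2^2=0$. Section 4 shows what it would cost to exclude all such points.

## 3 Problems with equality constraints

In this section $\mathcal I=\emptyset$. Abadie's condition then says that the tangent cone to $\Omega$ at $x^*$ is the null space $W$ of $\nabla h(x^*)^T$.

**Lemma 3** *If $h$ is analytic near $x^*\in\Omega$, Abadie's condition implies (4).*

*Proof* Choose a maximal set $J$ of constraints whose gradients are independent at $x^*$. Near $x^*$, the set $\mathcal M=\{h_J=0\}$ has an analytic parametrization $\chi(u)=x^*+u+O(\|u\|^2)$, $u\in W$. Moreover, $\operatorname{dist}(x,\mathcal M)\le\kappa\|h_J(x)\|$ near $x^*$, for some $\kappa$.

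Suppose that some $h_i\circ\chi$ does not vanish identically near 0. Its lowest nonzero homogeneous term then vanishes on the tangent cone to $\Omega$. This cone is therefore a proper subset of $W$, against Abadie's condition. Hence $\Omega=\mathcal M$ near $x^*$, and (4) follows. □

**Theorem 4** *For analytic equality constraints, Theorem 2 holds with Abadie's condition in place of (4). For equality-constrained polynomial problems with rational data, the test of Theorem 3 is a necessary optimality condition that implies KKT under Abadie's condition. It is checked with polynomially many exact arithmetic operations and comparisons.*

*Proof* Combine Lemma 3 with Theorems 2 and 3. The subproblems are now linear systems. □

CCP implies Abadie's condition [5], and the converse fails. For example, consider the minimization of $x_1$ subject to $x_2=0$ and $x_1x_2=0$. No feasible point satisfies KKT. All of them are AKKT, because the constraint gradients span $\mathbb R^2$ when $x_2\ne0$. All of them also satisfy Abadie's condition. So, for analytic equality-constrained problems, $T$ recognizes more minimizers than (2) and is reliable under a weaker constraint qualification.

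We now show that it is hard to keep (2) and repair the algorithm. The next lemma builds a quartic penalty for the interval $[-1,1]$.

**Lemma 4** *Let $0<\eta\le1/2$, let $k$ be an integer with $2^k\ge4/\eta^4$, and put $\tau=\eta^2/(2\cdot22^k)$. For $a=(a_0,\dots,a_k)$ and $a_{k+1}=0$, define*

$$r_j=a_j^2-a_{j+1},\qquad\varphi(a)=\sum_{j=0}^kr_j^2.$$

*Suppose that $|\partial\varphi/\partial a_j|\le\tau$ for $j=1,\dots,k$. Then $r_0\ge-\eta^2$. Moreover, $r_0\ge\eta$ if $|a_0|\ge1+\eta$, and $|r_0|\le\eta^2$ if $|a_0|\le1-\eta$.*

*Proof* The hypothesis says that

$$r_{j-1}=2a_jr_j-e_j,\qquad|e_j|\le\tau/2. \tag{9}$$

Since $r_{j-1}=a_{j-1}^2-a_j$, this gives

$$(1+2r_j)r_{j-1}=2r_ja_{j-1}^2-e_j,\qquad(1+2r_j)a_j=a_{j-1}^2+e_j. \tag{10}$$

First we show, by backward induction, that $|a_j|\ge1+\eta$ implies $r_j\ge\eta$. If $a_{j+1}<1+\eta$, as happens for $j=k$, this follows from the definition of $r_j$. Otherwise $r_{j+1}\ge\eta$, and (9) gives $r_j\ge2\eta-\tau/2\ge\eta$.

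Next, if $r_j\ge0$, then $r_{j-1}\ge-\tau/2$ by (10). If $r_j<0$, then $|a_j|<2$ by the first part, and $r_{j-1}\ge-4|r_j|-\tau/2$ by (9). As $r_k\ge0$, all the $r_j$ are at least $-\tau'$, where $\tau'=5^k\tau\le\eta^2/2$. Now (10) gives $a_j\ge-\tau$ for $j\ge1$, and hence $|a_j|\le a_{j-1}^2+\tau'$.

Finally, let $|a_0|\le1-\eta$. By induction,

$$|a_j|\le1-\eta,\qquad|a_j|\le(1-\eta)^{2^j}+(2^j-1)\tau'.$$

Using (9) and $e^{-y}\le2/y^2$ for $y>0$, we obtain

$$|r_0|\le2^k(a_k^2+\tau)\le2^ke^{-\eta2^k}+22^k\tau\le\eta^2.\qquad\square$$

Let $\psi$ be a quadratic polynomial. A point $\bar w\in[-1,1]^p$ is a $\delta$-KKT point of $\psi$ on this box if $|\partial_i\psi(\bar w)|\le\delta$ when $|\bar w_i|<1$, and $\bar w_i\partial_i\psi(\bar w)\le\delta$ when $|\bar w_i|=1$. For rational data and $\delta$ in binary, finding such a point is complete for the class $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ [16]. This class is believed to be intractable; see the discussion in [16].

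**Theorem 5** *Consider the problems*

$$\text{Minimize}\quad x_1\quad\text{subject to}\quad h(x)=0, \tag{11}$$

*where $h$ is a quartic form with rational coefficients, positive away from the origin. Although the solution is always $x^*=0$, finding a rational pair $(x,\lambda)$ that satisfies (2) with $\varepsilon=1/2$ is CLS-hard.*

*Proof* Let $\psi$ and $\delta\in(0,1)$ be given, with $\psi(0)=0$. Let $A$ be one plus twice the sum of the absolute values of the coefficients of $\psi$. Put $\eta=\delta/(10A)$ and $\rho=A/\eta$. Take the least $k$ allowed in Lemma 4, and the corresponding $\tau$. For $z=(a^1,\dots,a^p)\in\mathbb R^\nu$, where $\nu=p(k+1)$, write $w_i=a_0^i$ and

$$G(z)=4\rho\nu+\psi(w)+\rho\sum_{i=1}^p\varphi(a^i).$$

From $r_j^2\ge a_j^4/2-a_{j+1}^2$ we get $\sum_i\varphi(a^i)\ge\|z\|^2-2\nu$. Since $|\psi(w)|\le A(1+\|w\|^2)$, it follows that $G>0$. The quartic part of $G$ is $\rho\sum_lz_l^4$. So $\Gamma(s,u)=s^4G(u/s)$ is a quartic form, positive away from the origin.

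Let $C\ge1$ be the sum of the absolute values of the coefficients of $G$, and write $U=\|u\|_\infty$. We have $|\partial_s\Gamma|\le4C\max\{|s|,U\}^3$. If $U\ge2C|s|$, then $\|\nabla_u\Gamma\|\ge4\rho U^3-3C|s|U^2\ge U^3$. Hence, in all cases,

$$|\partial_s\Gamma|\le32C^4\big(|s|^3+\|\nabla_u\Gamma\|\big). \tag{12}$$

Define $h(x_1,u)=\Gamma(\gamma x_1,u)$ with $\gamma=\tau/(64C^4)$. This form is computed in polynomial time.

Suppose that $x=(x_1,u)$ and $\lambda$ satisfy (2) with $\varepsilon=1/2$, and put $s=\gamma x_1$. Then

$$|\lambda|\gamma|\partial_s\Gamma|\ge1/2\ge|\lambda|\,\|\nabla_u\Gamma\|.$$

Together with (12), this gives $\|\nabla_u\Gamma\|\le\tau|s|^3$. Moreover $s\ne0$, since otherwise (12) would give $\partial_s\Gamma=0$. So $z=u/s$ satisfies $\|\nabla G(z)\|\le\tau$. Lemma 4 applies to each block $a^i$, and

$$|\partial_i\psi(w)+4\rho w_ir_0^i|\le\tau. \tag{13}$$

If $|w_i|=\|w\|_\infty\ge1+\eta$, the left side of (13) is at least $(4\rho\eta-A)|w_i|\ge3A>\tau$. Thus $\|w\|_\infty<1+\eta$.

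Put $\bar w_i=w_i$ if $|w_i|\le1-\eta$, and $\bar w_i=\operatorname{sign}w_i$ otherwise. This changes each $\partial_i\psi$ by at most $A\eta$. By (13) and Lemma 4, $|\partial_i\psi(\bar w)|$ in the first case, and $\bar w_i\partial_i\psi(\bar w)$ in the second, are at most

$$A\eta+\tau+8\rho\eta^2\le10A\eta=\delta.$$

So $\bar w$ is a $\delta$-KKT point. □

**Remark 4** For (3) and (11), $T(x,\varepsilon,1)$ accepts as soon as $\sqrt\varepsilon\le1/(12L^4)$ and $\|x\|\le\varepsilon^5/L$. Indeed, if Step 2 is reached, Lemma 1 gives $0<\|y^0\|\le4L\varepsilon$, so $\|\nabla h(y^0)\|\le4L^2\varepsilon$ by homogeneity. Then, by (6),

$$\min P_0=\frac{v_0^4}{\|\nabla h(y^0)\|^2+v_0^2}>\frac{v_0^4}{\varepsilon}.$$

Here two linear systems suffice, with a tolerance of polynomial bit length.

## 4 Problems with inequality constraints

Theorems 1–3 allow inequality constraints. Since CCP is the constraint qualification associated with (2), one would like the same results under CCP. The following construction is an obstacle.

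We write $z^{[j]}$ for the componentwise $j$th power of $z$. Let $F(z)=z^{[3]}+Bz+b$ map $\mathbb R^\nu$ to itself. Assume that its Jacobian is nonsingular everywhere and that it has a unique zero $z^*$. For an affine function $\ell$, define

$$G=\|F\|^2,\qquad G_t=G+t\ell,\qquad H(t,u)=t^{24}G_t(u/t^4).$$

Then $H$ is a polynomial of degree at most 25, with $H(0)=0$ and $\nabla H(0)=0$. Consider the problem

$$\begin{aligned}&\text{Minimize}\quad -t\\&\text{subject to}\quad -t\le0,\qquad\pm u_i-t^3\le0\ \ (i=1,\dots,\nu),\qquad H(t,u)\le0.\end{aligned} \tag{14}$$

**Lemma 5** *If $\ell(z^*)>0$, the origin is a strict local minimizer of (14). If $\ell(z^*)<0$, the origin satisfies CCP and is not a KKT point.*

*Proof* Let $V$ be a ball centered at $z^*$ on which $\ell$ stays away from zero. The polynomial $G$ has leading part $\sum_iz_i^6$, and $z^*$ is its only zero and its only critical point. So there is $c>0$ such that

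$$G(z)\ge c(1+\|z\|),\qquad\|\nabla G(z)\|\ge c(1+\|z\|)^5\qquad\text{for } z\notin V. \tag{15}$$

If $\ell(z^*)>0$, then $G_t>0$ everywhere for all small $t>0$. Since $t=0$ forces $u=0$, the origin is an isolated feasible point.

Now let $\ell(z^*)<0$, and reduce $c$ so that $\ell\le-c$ on $V$. We claim that

$$\partial_tH(t,u)\le3t^2\|\nabla_uH(t,u)\| \tag{16}$$

for all $u$ and all small $|t|$. At $t=0$ both sides vanish, because each exponent of $t$ in $H$ is zero or at least 4. For $t\ne0$, put $z=u/t^4$. After division by $t^{22}$, (16) reads

$$t\big(24G_t(z)-4z^T\nabla G_t(z)\big)+t^2\ell(z)\le3\|\nabla G_t(z)\|. \tag{17}$$

Below, $C$ denotes constants independent of $z$ and $t$.

Let $z\notin V$. By Euler's identity, the terms of degree six on the left of (17) cancel, so that side is at most $C|t|(1+\|z\|)^5$. By (15), inequality (17) holds for small $|t|$.

Let $z\in V$. Since the Jacobian of $F$ is nonsingular and $V$ is bounded,

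$$G\le C\|\nabla G\|^2\le C(\|\nabla G_t\|+t^2).$$

The left side of (17) equals $24tG+25t^2\ell-4tz^T\nabla G_t$. It is therefore at most $-25ct^2+C|t|(\|\nabla G_t\|+t^2)$, and (17) again holds for small $|t|$. The claim is proved.

Let $e=-3t^2\nabla_uH/\|\nabla_uH\|$, with $e=0$ if $\nabla_uH=0$. By (16), the vector $(1,e)$ has a nonpositive inner product with every constraint gradient at $(t,u)$. Hence every $(\alpha,g)\in K(t,u)$ satisfies $\alpha\le3t^2\|g\|$. Since $K(0)=\{(\alpha,g):\alpha\le0\}$, CCP holds. Finally, $-\nabla f=(1,0)\notin K(0)$. □

A P-matrix is a square matrix whose principal minors are all positive. For such a matrix $M$ and any $q$, the linear complementarity problem

$$\xi\ge0,\qquad\omega=M\xi+q\ge0,\qquad\xi^T\omega=0 \tag{18}$$

has a unique solution [13]. No polynomial-time algorithm for it is known, and simple stochastic games reduce to it [17].

**Theorem 6** *Suppose that a procedure takes a problem (1) with rational polynomial data and a rational feasible point. Suppose that it accepts the point whenever it is a local minimizer, and rejects it whenever it satisfies CCP but not KKT. Then (18), for an integer P-matrix $M$ of order $p$ and an integer vector $q$, can be solved in polynomial time with $p$ calls to the procedure. The calls involve only linear objectives and inequality constraints of degree at most 25.*

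*In particular, this applies to any procedure that checks a necessary optimality condition implying AKKT.*

*Proof* Using Hadamard's inequality, compute an integer $R\ge2$, of polynomial bit length, larger than the absolute value of every minor of $(M,q)$. By Cramer's rule, the nonzero components of $\xi$ and $\omega$ lie in $[1/R,R)$. With $\mathbf 1=(1,\dots,1)^T$, put

$$\bar w=\xi/R-\mathbf 1,\qquad M'=RM,\qquad q'=q+RM\mathbf 1.$$

Then $\bar w\in[-1,0)^p$ and $\omega=M'\bar w+q'$.

Let $\eta=1/(12p^2R^{p+4})$, and take the least $k\ge1$ such that $\beta=3^{k+1}\ge R/\eta^2$. For $z=(w^0,\dots,w^k)$, with $w^j\in\mathbb R^p$, let $F(z)$ have the blocks

$$(w^j)^{[3]}-w^{j+1}\quad(j<k),\qquad(w^k)^{[3]}+M'w^0+q'.$$

Its zeros correspond, through $w=w^0$, to those of $\Phi(w)=w^{[\beta]}+M'w+q'$.

Let $\Delta$ be a nonnegative diagonal matrix. Expand $\det(M'+\Delta)$ and the cofactors of $M'+\Delta$ as multiaffine polynomials in the diagonal of $\Delta$. The coefficients of the determinant are principal minors of $M'$, hence at least 1. Those of the cofactors are at most $R^p$ in absolute value. So $M'+\Delta$ is invertible, and the entries of its inverse are at most $R^p$ in absolute value.

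Since $\beta$ is odd, $\Phi(w)-\Phi(w')=(M'+\Delta)(w-w')$ for some such $\Delta$. Therefore

$$\|w-w'\|_\infty\le pR^p\|\Phi(w)-\Phi(w')\|_\infty. \tag{19}$$

Block elimination reduces the Jacobian of $F$ to a matrix of the form $M'+\Delta$, so this Jacobian is nonsingular. A minimizer of the coercive function $\|F\|^2$ is thus a zero $z^*$ of $F$, and it is the only zero by (19). Hence Lemma 5 applies to $F$. Let $w^*$ be the first block of $z^*$.

Define $\hat w_i=-\omega_i^{1/\beta}$ if $\omega_i>0$, in which case $\bar w_i=-1$, and $\hat w_i=(1-\eta)\bar w_i$ otherwise. Since $(1+\eta)^\beta\ge R/\eta$ and $(1-\eta)^\beta\le\eta/R$,

$$\|\hat w-\bar w\|_\infty\le\eta,\qquad\|\hat w^{[\beta]}+\omega\|_\infty\le\eta.$$

Thus $\|\Phi(\hat w)\|_\infty\le(1+pR^2)\eta$ and, by (19),

$$\|w^*-\bar w\|_\infty\le3p^2R^{p+2}\eta=\frac1{4R^2}.$$

Let $\ell_i(z)=w_i^0+1-1/(2R^2)$. If $\xi_i>0$, then $\bar w_i+1\ge1/R^2$ and $\ell_i(z^*)>0$. If $\xi_i=0$, then $\ell_i(z^*)<0$. Problem (14) with $\ell=\ell_i$ is constructed in polynomial time, and by Lemma 5 the procedure accepts its origin exactly when $\xi_i>0$. After $p$ calls we know the support $S$ of $\xi$, and $\xi_S=-M_{SS}^{-1}q_S$.

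The last assertion holds because AKKT and CCP together imply KKT [5]. □

Thus an analogue of Theorem 3 under CCP would solve (18) with polynomially many arithmetic operations and convex quadratic programs. We know of no such algorithm.

## 5 Conclusions

For analytic problems, the failure to recognize minimizers discovered in [6] can be removed without touching the algorithm. The test $T$ stops every sequence that converges to a local minimizer, and it keeps the KKT guarantee under the local error bound condition. For polynomial data, $O(n\log D)$ steps suffice, however degenerate the minimizer is. For analytic equality constraints, the guarantee holds under a weaker constraint qualification than the one required by the usual test.

The two natural alternatives meet complexity barriers. An algorithm that always passes (2) has to solve a CLS-hard problem, even if it is handed the minimizer. For general constraints, a check that accepts all minimizers and only AKKT points has to solve P-matrix linear complementarity problems.

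Our results assume exact arithmetic, and we have not studied the test in floating point. We also do not know whether the number of steps in (8) is optimal in order, or whether, for equality constraints alone, some necessary optimality condition that implies AKKT can be checked with polynomially many operations.
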